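# $k$-Nearest Neighbour Classification with a Norm Chosen by Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of the $k$-nearest neighbour ($k$-NN) classifier depends on its norm, so it is natural to learn the norm from data. Hatko proved that universal consistency survives any choice made on independent data from a *bounded* family of norms, and asked whether optimization can take the place of boundedness. We show that minimizing the validation error cannot, and we find exactly how many facets an unbounded family of polyhedral norms can have before validation fails.

We first construct a distribution in the plane for which minimizing the validation error over all norms is inconsistent, whichever minimizer is chosen. Such a distribution exists however fast the validation sample grows. We then prove a matching positive result. With $n$ training points and $n$ validation points, validation over the norms on $\mathbb R^d$ whose unit balls have at most $2N$ facets is universally consistent if and only if $N\log k=o(n)$ when $d=2,3$, and if and only if $N\log n=o(n)$ when $d\ge4$.

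# 1. An Introduction to Choosing a Norm by Validation

This chapter describes the problem informally and then fixes the notation.

## 1.1 An Informal Introduction

Call a family of norms *bounded* if its members lie between two fixed norms. Hatko [H, Theorem 3.2.5] showed that $k$-NN is universally consistent when its norm is drawn from a bounded family independently of the sample and the query. One may therefore optimize the norm on part of the data and classify with the rest. He gave unbounded sequences of norms for which consistency fails [H, Section 3.5], but noted that an optimizer would hardly select them. His final problem [H, Chapter 7] asks whether optimization makes boundedness unnecessary, and proposes a theory of capacity for norms as a way to decide this.

We answer the question for the most direct procedure, which minimizes the number of errors on a held-out sample. Our distribution has two parts. On the heavier part, a very elongated norm can memorize noise in the validation labels, while a less elongated norm cannot. On the lighter part, every very elongated norm classifies badly. The apparent gain on the first part exceeds the real loss on the second, so the optimizer is forced to take a bad norm. Making each facet memorize as many labels as possible gives the exact threshold, Theorem 3.3.2.

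The closest earlier results concern the norms $|Ax|$, with $A$ a matrix. Their selection by data splitting is treated in [DGL, Chapter 26], and Verma and Branson [VB] give upper and lower sample complexity bounds for learning them. These families have a fixed number of parameters. VC dimensions have also been studied when the norm is fixed and the reference points or balls vary [GK, A, BDMMW]. We know of no earlier inconsistency theorem or sharp threshold for validation over norms. Counting parameters shows that $N\log n=o(n)$ is sufficient, and that part of our theorem is routine. The new parts are necessity in every dimension $d\geq 2$ and the larger range of consistency in dimensions two and three.

## 1.2 The Validation Rule

Throughout, $d\ge2$, and $k=k_n$ satisfies $k\to\infty$ and $k/n\to0$. Let $\mu$ be a distribution on $\mathbb R^d\times\{0,1\}$ with regression function $\eta$, Bayes classifier $g^*$ and Bayes error $\ell^*$. We draw independently from $\mu$ a training sample $(X_i,Y_i)_{i\le n}$ and a validation sample $(X'_j,Y'_j)_{j\le m}$, where $m=m_n\ge n$.

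For a norm $\rho$, let $g_\rho$ be the $k$-NN classifier built from the training sample. Voting ties go to label 1. Distance ties go to the smaller index, which is equivalent in law to the random tie-breaking of [H]. We use three errors:

- $\operatorname{err}(\rho)$ is the misclassification error of $g_\rho$, given the training sample.
- $\widehat{\operatorname{err}}(\rho)$ is the fraction of validation points that $g_\rho$ misclassifies.
- $\operatorname{err}'(\rho)$ is the misclassification error of $k$-NN with the norm $\rho$, built from a third independent sample of size $n$.

*Validation over a family* selects a norm $\hat\rho$ in the family that minimizes $\widehat{\operatorname{err}}$, and outputs $g_{\hat\rho}$. It is *universally consistent* if $\operatorname{err}(\hat\rho)\to\ell^*$ in probability for every $\mu$. Our results hold for every measurable way of choosing among minimizers. For a bounded family, Hatko's theorem says that $\operatorname{err}'(\hat\rho)\to\ell^*$ in probability.

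Let $\mathcal P_N$, for $N\geq d$, be the family of norms $\max_{i\le N}|\varphi_i(x)|$ with the $\varphi_i$ linear. We write $|\cdot|$ for the Euclidean norm. The *distortion* of $\rho$ is $\max_{|x|=1}\rho(x)/\min_{|x|=1}\rho(x)$.

The letter $C$ denotes constants depending only on $d$. Events defined by quantifying over norms are projections of Borel sets or their complements, so they are measurable in the completed probability space.

# 2. Failure of Validation for Unbounded Families of Norms

In this chapter we build the two parts of the distribution separately and then combine them.

## 2.1 Norms of Large Distortion

In [H, Section 3.5], two segments with different labels are confused by a particular sequence of elongated norms. We need an example that defeats all sufficiently elongated norms at once. Define the shells
$$R_0=\{40\le|x|\le50\},\qquad R_1=\{60\le|x|\le70\},\qquad R=R_0\cup R_1 .$$

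**Lemma 2.1.1.** *There is $c_d>0$ such that for every $\gamma\in(0,1)$ there are sequences $D_n<\infty$ and $\epsilon_n\to0$ with the following property. Let $\mu$ be any distribution that spreads mass $\gamma$ uniformly on $R$, with label $i$ on $R_i$, and has its remaining mass in $\{|x|\le2\}$. With probability at least $1-\epsilon_n$, every norm of distortion greater than $D_n$ satisfies $\operatorname{err}(\rho)\ge\ell^*+c_d\gamma$.*

*Proof.* Let $S$ be the set of training points in $R$. Its law does not depend on the remaining mass. Fix $\epsilon\in(0,1/2)$, small in terms of $d$. With probability tending to one:

1. Every $x\in R$ has $k$ points of $S$ within Euclidean distance $\epsilon$.
2. For every $u\ne0$, at most $2d-2$ points $a\in S$ satisfy $u\cdot a=u\cdot a'$ for some other $a'\in S$.

The first statement follows from $k/n\to0$ and the law of large numbers on a finite partition of $R$. The second holds almost surely. Otherwise some forest on $S$ would have $d$ edges orthogonal to $u$, whereas the edge vectors of such a forest have a joint density and are almost surely linearly independent.

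Fix such an $S$, and normalize norms by $\max_{|x|=1}\rho(x)=1$. Let $F(\rho)$ be the volume of the set of $x\in R$ that are at $\rho$-distance more than $\epsilon$ from $\{|z|\le2\}$ and are misclassified by $k$-NN built from $S$ alone. By statement 1, $g_\rho$ also misclassifies these points. Since $g^*$ is pointwise optimal,
$$\operatorname{err}(\rho)-\ell^*\ge\gamma F(\rho)/\operatorname{vol}R .$$
Let $v_d$ be the volume of $\{w\in\mathbb R^{d-1}:|w|\le40,\ w_1\ge3\}$. We claim that $F(\rho)\ge v_d$ whenever the distortion exceeds some finite $D(S)$.

If not, there are norms $\rho_j$ with distortion tending to infinity and $F(\rho_j)<v_d$. A subsequence converges locally uniformly to a seminorm $p\le|\cdot|$, with $p(\theta)=1$ and $p(e)=0$ for some unit vectors $\theta,e$. Any subgradient of $p$ at $\theta$ must equal $\theta$. Hence $p(z)\ge|\theta\cdot z|$ for all $z$, and $e\perp\theta$.

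Let $Z$ be the set of $x\in R$ with $p(x-a)=p(x-a')\le\epsilon$ for some distinct $a,a'\in S$. The gradient of a Lipschitz function vanishes almost everywhere on its zero set. So at almost every such $x$, the gradients $\nabla p(x-a)$ and $\nabla p(x-a')$ equal a common vector $u\ne0$. Euler's identity $\nabla p(z)\cdot z=p(z)$ then gives $u\cdot a=u\cdot a'$. Substituting $z=x-a$, summing over $a$ and using statement 2, we obtain
$$\operatorname{vol}Z\le(2d-2)\operatorname{vol}\{z:|z|\le140,\ |\theta\cdot z|\le\epsilon\}\le C\epsilon .$$

Consider the lines $w+\mathbb Re$ with $w\perp e$, $|w|\le40$ and $\theta\cdot w\ge3$. They have $p$-distance at least 1 from $\{|z|\le2\}$, and they meet each shell in length at least 20. If such a line meets $Z$, its whole intersection with $R$ lies in $Z$. For $\epsilon$ small, the lines that miss $Z$ therefore have cross-sectional volume at least $v_d/2$.

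Along a line that misses $Z$, the same $k$ points of $S$ are strictly nearest under $p$. The predictions made with $\rho_j$ thus converge pointwise to a constant on the line, and this constant is wrong on one shell. Fatou's lemma gives $\liminf F(\rho_j)\ge10v_d$, a contradiction.

Finally, choose $D_n$ so that the probability that statements 1 and 2 hold and $D(S)>D_n$ is at most $1/n$. ∎

## 2.2 Storing Labels in a Norm

In this section $d$ is 2 or 4, and $k$ is large. Write points as $(s,u)\in\mathbb R^{d-1}\times\mathbb R$ and call $u$ the *height*. We use three layers, on which $\beta=2\eta-1$ will take the values
$$\beta=-\tfrac9{10}\ \text{ if }|u|<\tfrac15,\qquad \beta=1\ \text{ if }u=\tfrac12,\qquad \beta=\tfrac9{10}\ \text{ if }u=1. \tag{2.1}$$

**Definition 2.2.1.** A *cell* of height $y\in(-\frac1{10},\frac1{10})$ and precision $\zeta\in(0,\frac1{100})$ is a finite weighted subset of $[-2,2]^d$ consisting of:

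- $B$ *switches* within distance $\zeta$ of $(0,y)$, each of weight $w_S/B$;
- a *hub* at $(0,1)$ and a *guard* at height $y$, each of weight 2;
- *code points* at height $y$ or $\frac12$, of total weight $w_C$.

Here $w_S\in[\frac14,\frac35]$ and $w_C\le\frac15$ depend only on $d$ and $k$, and $w_C\to0$ as $k\to\infty$.

A point of weight $w$ will receive $wk$ training points on average. Given a norm and a switch $v$, let $h$ be whichever of the hub and the guard is nearer to $v$. Suppose that no other point of the cell is at the same distance from $v$ as $h$, and let $I$ be the set of strictly nearer points. The *score* of $v$ is
$$\beta(h)+\sum_{z\in I}w(z)\big(\beta(z)-\beta(h)\big).$$
This is the mean vote when the neighbours consist of $I$ together with enough of $h$ to make up total weight one. The norm *sets $v$ to 1* if the score is at least $k^{-1/3}$, and *sets $v$ to 0* if it is at most $-k^{-1/3}$.

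**Definition 2.2.2.** We say that $N$ functionals *control* $G$ cells of $B$ switches if, for any $G$ heights and any precision, there are cells with these heights and this precision that have the following property. For every labelling of the $GB$ switches, a single norm $\rho\in\mathcal P_N$ with $\frac12\|\cdot\|_\infty\le\rho\le2\|\cdot\|_\infty$ sets every switch to its label. Scores are computed in each cell separately.

In the plane, one functional can store order $\log k$ labels. Reading several bits from one real parameter is a familiar device in VC theory; see for instance [BMM]. Here the vote does the reading.

**Lemma 2.2.3.** *Let $d=2$ and $b=\lfloor\frac14\log_2k\rfloor$. Then $1+G\lceil B/b\rceil$ functionals control $G$ cells of $B$ switches.*

*Proof.* Put $\nu=k^{-1/3}$ and $w_S=\frac12+\frac59\nu$. Let $\chi_1\dots\chi_q$, where $q=b2^b$, be the concatenation of all binary words of length $b$. Let $\tau>0$ be small.

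In a cell of height $y$, put $r=1-y$ and place the guard at $(-2,y)$. For each $j$ with $\chi_j=1$, place code points
$$\big(r+(j-\tfrac13)\tau,\ \tfrac12\big)\text{ of weight }20\nu,\qquad \big(r+(j+\tfrac13)\tau,\ y\big)\text{ of weight }\tfrac{10}9\nu .$$
Then $w_C\le22\nu q\le22bk^{-1/12}\to0$.

Divide the switches of each cell into $\lceil B/b\rceil$ groups of at most $b$. Index the groups of all cells together by $i$, and give them distinct small numbers $a_i>0$. Using the value of $r$ for the cell of group $i$, put $u_i=r/(1-a_i+a_i^2/2)$. The $l$-th switch of the group is
$$v_{il}=(0,1)-u_i(a_i,1)+\Big(\frac{l\tau}{1-a_i},\,0\Big).$$
For integers $0\le t_i\le q-b$, define
$$\varphi_i(s,u)=a_is+\Big(1-\frac{a_i^2}2+\frac{t_i\tau}{u_i}\Big)u,\qquad \rho(s,u)=\max\Big\{|s|,\ \max_i|\varphi_i(s,u)|\Big\}.$$
We take first the $a_i$ and then $\tau$ small. The switches then have the required precision, and all these norms are within one percent of $\|\cdot\|_\infty$.

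At $\tau=0$ we have $\varphi_j(a_i,1)=1+a_i^2/2-(a_i-a_j)^2/2$, which is uniquely largest at $j=i$. So for small $\tau$, and all choices of the $t_j$, the distance from $v_{il}$ to the hub is given by $\varphi_i$. It equals
$$u_i\Big(1+\frac{a_i^2}2\Big)-\frac{a_il\tau}{1-a_i}+t_i\tau .$$
Adding the first coordinate of $v_{il}$ gives exactly $r+(l+t_i)\tau$.

The distance from $v_{il}$ to a code point is the difference of their first coordinates, since that difference exceeds $0.8$ and the heights differ by less than $0.7$. Thus a code point is nearer than the hub exactly when its first coordinate is less than $r+(l+t_i)\tau$, and there are no ties with the hub. All switches of the cell are nearer than the hub, and the guard is further.

Each upper code point in $I$ adds $2\nu$ to the score, and each lower one subtracts $2\nu$. They cancel in pairs, except possibly at index $l+t_i$. The score is therefore
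$$\tfrac9{10}-\tfrac95w_S+2\nu\chi_{l+t_i}=\nu(2\chi_{l+t_i}-1).$$
Choose $t_i$ so that the labels of group $i$ appear in the code starting at position $t_i+1$. ∎

In dimension four we use a theorem of Csikós, Kupavskii and Mustafa [CKM, Theorem 1]: unions of $N$ half-spaces shatter a set of $\Omega(N\log N)$ points in $\mathbb R^4$. The half-spaces in their proof all lie below their bounding hyperplanes, as they point out in proving their Theorem 2.

**Lemma 2.2.4.** *Let $d=4$. There is $c_0>0$ such that, for large $N$, $N$ functionals control $G$ cells of $B$ switches whenever $GB\le c_0N\log N$.*

*Proof.* By the cited theorem, we can associate points $(x,\xi)\in\mathbb R^3\times\mathbb R$ with the switches so that the following holds. For each labelling there are affine functions $f_1,\dots,f_{N-3}$ with $\xi>\max_jf_j(x)$ at label 1 and $\xi<\max_jf_j(x)$ at label 0. Fix one such list for each labelling.

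Take $w_S=\frac14$ and no code points. In a cell of height $y$, put $r=1-y$ and place the guard at $(r,0,0,y)$. Place the switch associated with $(x,\xi)$ at
$$(0,1)-t(\tau x,1),\qquad\text{where } t=\frac r{1+\tau^2\xi-\tau x_1}.$$
Let $\varphi_j$ be the linear functional with $\varphi_j(\tau x,1)=1+\tau^2f_j(x)$ for all $x\in\mathbb R^3$. Put $\rho(s,u)=\max\{\|s\|_\infty,\max_j|\varphi_j(s,u)|\}$.

As $\tau\to0$, the switches tend to $(0,y)$ and these finitely many norms tend to $\|\cdot\|_\infty$. For small $\tau$, the distance from the switch to the hub is $t(1+\tau^2\max_jf_j(x))$, and its distance to the guard is $r+t\tau x_1=t(1+\tau^2\xi)$. At label 1 the hub is nearer and the score is $\frac9{20}$. At label 0 the guard is nearer and the score is $-\frac9{10}$. ∎

## 2.3 An Example of Inconsistency

Let $N=N_n$. Until the theorem below, we assume that either $d=2$ and $N\log k/m$ is bounded away from zero along an infinite set of $n$, or $d=4$ and the same holds for $N\log N/m$. We consider only $n$ in this set.

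Put $B=\lceil\alpha km/n\rceil$, with $\alpha\in(0,1)$ a constant. If $G\le n/(12k)$ and $n$ is large, then $GB\le\alpha m/6$ and $B\ge\log_2k$. By Lemmas 2.2.3 and 2.2.4, we can fix $\alpha$ so small that $N$ functionals control $G$ cells of $B$ switches for all such $G$ and $n$. Put
$$c=\gamma=e^{-1/\alpha}/15000,\qquad c'=c_d\gamma .$$

Let $\Sigma=\{(x,y)\in\mathbb R^{d-1}\times\mathbb R:|x|<1,\ |y|<\frac1{10}\}$. A probability measure $\lambda$ on $\overline\Sigma$ defines a distribution $\mu_\lambda$ as follows. With probability $\gamma$, draw from the labelled shells of Lemma 2.1.1. Otherwise draw $(x,y)$ from $\lambda$, output one of $(x,y)$, $(x,\frac12)$, $(x,1)$ with equal probabilities, and label it according to (2.1). We aim for the following two events.

**(a)** Some $\rho\in\mathcal P_N$ has $\widehat{\operatorname{err}}(\rho)\le\ell^*-2c$.

**(b)** Every norm with $\widehat{\operatorname{err}}(\rho)\le\ell^*-c$ has both $\operatorname{err}(\rho)\ge\ell^*+c'$ and $\operatorname{err}'(\rho)\ge\ell^*+c'$.

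Write $W(\lambda,\lambda')\le\delta$ if the two measures have a coupling that moves no point further than $\delta$.

**Lemma 2.3.1.** *Let $\lambda$ be finitely supported in $\Sigma$, and let $\epsilon>0$. For every sufficiently large $n$ there are $\delta>0$ and a finitely supported $\lambda'$ on $\Sigma$, with $W(\lambda,\lambda')\le\epsilon$, such that (a) and (b) hold with probability at least $1-\epsilon$ under every $\mu_{\lambda''}$ with $W(\lambda',\lambda'')\le\delta$.*

*Proof.* We may assume that the closed $\epsilon$-neighbourhood of the support of $\lambda$ lies in $\Sigma$. All estimates as $n\to\infty$ will be uniform in the choices made after $n$.

*Placing the cells.* A cell has total weight $w_0=4+w_S+w_C\in[4,5]$. Put $\omega=3k/((1-\gamma)n)$. From each atom $(x,y)$ of $\lambda$, cut as many portions of mass $w_0\omega$ as possible. Each portion will become a cell of height $y$. The remainders stay in place and have total mass $o(1)$. For large $n$, the number $G$ of cells satisfies
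$$\frac n{17k}\le G\le\frac n{12k}.$$

Give the cells distinct horizontal positions $x_1,\dots,x_G$, each within $\epsilon/2$ of the horizontal position of its atom and different from those of all atoms of $\lambda$. Then choose $\zeta$ very small in terms of these positions, $\epsilon$ and $D_n$. Take cells of precision $\zeta$ as in Definition 2.2.2, and define
$$\Phi_i(s,u)=\big(x_i+\zeta(s-100ue_1),\ u\big),$$
where $e_1$ is the first basis vector. These maps have a common linear part $\Phi$.

For each point $z$ of weight $w$ in cell $i$, the measure $\lambda'$ has an atom of mass $w\omega$. If $z$ is in the bottom layer, this atom is at $\Phi_i(z)$. Otherwise it is vertically below $\Phi_i(z)$, at the height of the cell. Together with the remainders this defines $\lambda'$, and $W(\lambda,\lambda')\le\epsilon$.

Under $\mu_{\lambda'}$, the point $z=(s,u)$ produces three atoms, each receiving $wk$ training points on average. One is its *image* $\Phi_i(z)$, and we call the other two its *shadows*. In the coordinates of the cell, the shadow at height $u'$ is at $(s+100(u'-u)e_1,u')$, where $|u'-u|\ge0.39$. In these coordinates, and in the distance $\|\cdot\|_\infty$, the following hold for small $\zeta$.

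1. The image of a switch is at distance at least 36 from all shadows of its cell.
2. A shadow of a switch is within distance 4 of the guard's shadow in the same layer. It is at distance at least 36 from all bottom-layer atoms of the cell, since its first coordinate exceeds 38 and theirs are at most 2.
3. The atoms of a cell are at distance at least 36 from the rest of the support, including the shells.

We generate points from $\mu_{\lambda''}$ by drawing from $\mu_{\lambda'}$ and moving by at most $\delta$, and we say that a moved point *belongs* to its original atom. Only $2^{GB}$ norms are used to set the switches. We can therefore choose $\delta\le\zeta$ so small that every strict comparison of distances used below survives the move.

*Event (a).* Call a switch *lucky* if exactly one validation point belongs to its image and that point has label 1. Each image of a switch has mass $\pi=w_Sk/(nB)$, where $1/(8\alpha)\le m\pi\le3/(5\alpha)$. For large $n$, the expected number of lucky switches is
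$$GB\cdot\frac{m\pi(1-\pi)^{m-1}}{20}\ \ge\ \frac{\alpha m}{17}\cdot\frac{e^{-1/\alpha}}{160\alpha}\ \ge\ 5cm .$$
Changing one validation point changes this number by at most two. By McDiarmid's inequality, it is at least $4cm$ with probability tending to one.

Let $\rho_0$ set the lucky switches to 1 and the others to 0, and put $\rho=\rho_0\circ\Phi^{-1}\in\mathcal P_N$. Condition on the validation points and their atoms. This fixes $\rho$ and leaves the law of the training sample unchanged.

Consider a validation point belonging to the image of a switch, and let $h$ and $I$ be as in its score. Since $I$ has weight at most $\frac45$ and $h$ has weight 2, with probability $1-O(1/k)$ fewer than $k$ training points belong to the image of $I$ and at least $k$ belong to the image of $h$. By statements 1 and 3, the neighbours then consist of all the former and some of the latter. Given the training positions and atoms, the sum of $2Y_i-1$ over the neighbours has variance at most $k$ and mean
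$$k\beta(h)+\sum_{X_i\text{ belonging to the image of }I}\big(\beta(X_i)-\beta(h)\big).$$
This expression has expectation $k$ times the score and variance at most $4k$. By Chebyshev's inequality, the prediction equals the setting of the switch with probability $1-O(k^{-1/3})$.

Next consider a validation point belonging to a shadow of a switch, or to any atom of a hub or guard. By statements 2 and 3, with probability $1-O(1/k)$ all its neighbours have the same Bayes label as it does. As $|\beta|\ge\frac9{10}$, the prediction agrees with $g^*$ with probability $1-O(1/k)$.

The shells, code atoms and remainders have total mass $\gamma+o(1)$. The classifier $g^*$ errs at every lucky switch, and its validation error tends to $\ell^*$. Applying Markov's inequality to the number of exceptional predictions, we get
$$\widehat{\operatorname{err}}(\rho)\le\ell^*-4c+\gamma+o_{\mathbb P}(1).$$
Since $\gamma=c$, event (a) has probability tending to one.

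*Event (b).* Call the part of the support that comes from one cell and lies in one layer a *cluster*. A cluster has Euclidean diameter at most $C\zeta$, while its distance from the rest of the support is bounded below as $\zeta\to0$. So for small $\zeta$, under every norm of distortion at most $D_n$, each point of a cluster is nearer to all of its own cluster than to any other point of the support.

A cluster receives on average between $4k$ and $5k$ training points, and on average at most $k/4$ of them disagree with $g^*$. With probability $1-O(1/k)$, it receives at least $k$ points, of which fewer than $k/2$ disagree. In that case all norms of distortion at most $D_n$ predict $g^*$ throughout the cluster.

The remainders have mass $o(1)$, and $g^*$ makes no errors on the shells. Markov's inequality now gives
$$\inf\{\widehat{\operatorname{err}}(\rho):\rho\text{ has distortion at most }D_n\}\ge\ell^*-o_{\mathbb P}(1).$$
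With probability tending to one, every norm with $\widehat{\operatorname{err}}(\rho)\le\ell^*-c$ thus has distortion greater than $D_n$. Lemma 2.1.1, applied to the training sample and to the third sample, gives (b). ∎

We obtain a single distribution by refining repeatedly. Refinement through successive scales is also how Pestov [P], following Preiss, builds counterexamples to $k$-NN for a fixed metric. In our case every fixed norm is consistent, and the failure comes from the selection.

**Theorem 2.3.2.** *Let $d\ge2$ and $m_n\ge n$. Suppose that $\limsup N_n\log k_n/m_n>0$, or that $d\ge4$ and $\limsup N_n\log N_n/m_n>0$. Then there are a compactly supported distribution, constants $c,c'>0$ and sample sizes $n_1<n_2<\cdots$ along which (a) and (b) hold with probability tending to one. On the support, the regression function is locally constant and satisfies $|2\eta-1|\ge\frac9{10}$.*

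*Proof.* It suffices to treat $d=2$ under the first hypothesis and $d=4$ under the second. In higher dimensions we place the distribution in a coordinate subspace. Every norm restricts to that subspace, and a polyhedral norm on it extends using at most $d$ more functionals. This loss is harmless, since $N_n\to\infty$ along the relevant $n$.

Start with a point mass $\lambda_0$ in $\Sigma$. Apply Lemma 2.3.1 to $\lambda_{j-1}$, with $\epsilon\le1/j$ and $\epsilon\le2^{i-j}\delta_i$ for all $1\le i<j$, to obtain $n_j>n_{j-1}$, $\lambda_j$ and $\delta_j$. Gluing the couplings gives a uniformly Cauchy sequence of random points. The law $\lambda_\infty$ of its limit satisfies $W(\lambda_j,\lambda_\infty)\le\delta_j$ for all $j\geq 1$. Under $\mu_{\lambda_\infty}$, events (a) and (b) hold at size $n_j$ with probability at least $1-1/j$. ∎

**Corollary 2.3.3.** *For every $d\ge2$ and every sequence $m_n\ge n$, validation over all norms on $\mathbb R^d$ is not universally consistent. This remains true if the validation error is minimized only to within $o(1)$, and if the selected norm is used with a fresh sample of size $n$.*

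*Proof.* Take $N_n=m_n+d$ in Theorem 2.3.2. By (a), every such approximate minimizer satisfies the hypothesis of (b). ∎

With a fresh sample, the selected norm is independent of the sample and the query. Boundedness is then the only hypothesis of [H, Theorem 3.2.5] that is missing.

# 3. Consistency of Validation with Polyhedral Norms

In this chapter $m=n\geq 2$, and we show that the number of facets in our example has the smallest possible order. We use a standard bound on the number of faces of a hyperplane arrangement:
$$s\text{ linear forms in }r\text{ variables have at most }e^{Cr\log(2+s/r)}\text{ sign vectors in }\{-,0,+\}^s. \tag{3.1}$$

## 3.1 Stone's Lemma for All Norms at Once

The first lemma leaves a typical validation point only $O(k)$ possible neighbours. Its geometry is Stone's cone argument [S], in the form used for general norms in [H, Section 2.3]. We add uniformity over all norms.

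**Lemma 3.1.1.** *With probability at least $1-C/n$, there is a collection of at most $n^C$ systems $(J,(I_j)_{j\in J})$ of subsets of $\{1,\dots,n\}$ such that:*

1. *in each system, $|J|\ge n-Cn^{2/3}$ and $\sum_{j\in J}|I_j|\le Cnk$;*
2. *for every norm there is a system in which, for all $j\in J$, the $k$ nearest training points to $X'_j$ have their indices in $I_j$.*

*Proof.* Using finitely many hyperplanes, partition $\mathbb R^d\setminus\{0\}$ into $C$ cones so that unit vectors in the same cone are less than $1/\sqrt d$ apart. By John's theorem, every norm has a matrix $A$ with $|Az|\le\rho(z)\le\sqrt d\,|Az|$. If $Az$ and $Az'$ lie in the same cone and $t=|Az|/|Az'|\le1$, then
$$\rho(z'-z)\le(1-t)\rho(z')+\rho(tz'-z)<(1-t)\rho(z')+|Az|\le\rho(z'). \tag{3.2}$$

Generate the samples by drawing $Z_1,\dots,Z_{2n}$ and then tossing $n$ fair coins to decide which of $Z_i,Z_{n+i}$ is $X_i$ and which is $X'_i$. Condition on the $Z$'s.

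Given $A$, make a *list* for each index $a$ and each cone. It contains the indices $b$ for which $A(Z_b-Z_a)$ lies in the cone, ordered by $|A(Z_b-Z_a)|$ and then by index. These $Cn$ lists are determined by the signs of $Cn^3$ linear forms in the entries of $A$ and $A^\top A$. By (3.1), at most $n^C$ collections of lists occur. Each collection will give one system.

By (3.2), if a training point $Z_a$ is among the $k$ nearest neighbours of a validation point $Z_b\ne Z_a$, then $b$ has fewer than $k$ training points before it in a list of $a$.

Any $2t$ entries of a list include $t$ that are governed by distinct coins. Put $K=\lceil C_1(k+\log n)\rceil$, with $C_1$ large. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ every list of length at least $K$, in every collection, has $k$ training points among its first $K$ entries. We cut all lists to their first $K$ entries. On this event, no neighbour relation is lost.

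If $k<\log n$, we also delete every index that occurs in more than $Kn^{1/3}$ lists of the collection. At most $Cn^{2/3}$ indices are deleted. Neither operation depends on the coins, and neither gives an entry more predecessors.

Let $U$ count the remaining entries that have fewer than $k$ training points before them in their list. If $k\ge\log n$, then $U\le CnK\le Cnk$. Otherwise, each list contributes at most $4k$ in expectation, since the mean waiting time for $k$ heads is $2k$. Changing one coin changes $U$ by at most $2K^2n^{1/3}$, so McDiarmid's inequality gives
$$\mathbb P(U>\mathbb EU+n)\le\exp\big(-n^{1/3}/(2K^4)\big).$$
Here $K=O(\log n)$. Thus $U\le Cnk$ for all collections simultaneously, with probability at least $1-C/n$.

Let $J$ index the validation points that were not deleted. Put in $I_j$ every training point that has a list in which $X'_j$ appears after fewer than $k$ training points. Also put in the training points located exactly at $X'_j$, up to the first $k$ of them. Then $\sum_j|I_j|\le U+nk$, and both statements follow. ∎

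## 3.2 Counting Facet Assignments in Dimension Three

Unions of $N$ half-spaces in $\mathbb R^3$ have VC dimension $O(N)$ [DG]. We need a related bound for the assignment of vectors to facets. We encode it by recursive separators, as is done for separable graphs in [BBK].

The Lipton–Tarjan theorem [LT] says that deleting at most $2\sqrt{2t}$ vertices splits a planar graph on $t$ vertices into two sets of size at most $2t/3$ with no edges between them. Suppose the degrees are at most three, and add the deleted vertices to the smaller set. For $t\ge2$ this gives two sets of size at most $3t/4$ joined by $O(\sqrt t)$ edges; when $t<32$, we simply split evenly.

**Lemma 3.2.1.** *Given $M$ vectors in $\mathbb R^3$, there are at most $e^{CN\log(2+M/N)}$ partitions of them, each with at most $CN$ parts, such that every $\rho\in\mathcal P_N$ agrees with a linear functional on each part of one of these partitions.*

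*Proof.* Put the zero vectors in their own part, and scale the others onto the surface of a cube. Treating its six faces separately, we may assume that the points lie in a plane, on which $\rho$ is a maximum of $2N$ affine functions.

By Euler's formula, a triangle containing the points in its interior has a triangulation with $O(N)$ triangles, on each of which $\rho$ is affine. Extend it by $O(N)$ empty triangles to a triangulation of a larger triangle with only three outer edges. A small generic translation of the triangulation moves all edges off the points and assigns each point to a triangle that contained it before. We show that the resulting partition can be described in $O(N\log(2+M/N))$ bits.

Split the set of triangles recursively, applying the separator theorem to their adjacency graph, until single triangles remain. The shape of this binary tree takes $O(N)$ bits. Let node $w$ contain $t_w$ triangles and $M_w$ points. At each internal node, we record which of its points go to the first child.

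Suppose this child has $b$ boundary edges, meaning edges that belong to exactly one of its triangles. Take a generic point $o$. By counting crossings along a ray directed away from $o$, a point lies in the child exactly when it lies in an odd number of the $b$ triangles joining $o$ to these edges. Triangles cut out at most $(M_w+2)^C$ subsets of $M_w$ points. The record therefore takes $O(b\log(M_w+2))$ bits, including the value of $b$.

Charge the cost of each boundary edge to the node at which its two triangles were separated, and charge the outer edges to the root. Node $w$ is charged for $O(\sqrt{t_w})$ edges. Each of them bounds $O(\log t_w)$ descendants, at a cost of $O(\log(M_w+2))$ each. The total cost is at most
$$C\sum_w t_w^{2/3}\log(M_w+2).$$
The nodes with $(4/3)^j\le t_w<(4/3)^{j+1}$ are disjoint. There are at most $Q_j=CN(3/4)^j$ of them, and they contain at most $M$ points in all. By concavity, and since $Q\log(2+M/Q)$ increases with $Q$, the cost is at most
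$$C\sum_{j\ge0}(4/3)^{2j/3}Q_j\log(2+M/Q_j)\le CN\sum_{j\ge0}(3/4)^{j/3}\big(j+\log(2+M/N)\big).$$
This is $O(N\log(2+M/N))$. ∎

## 3.3 The Exact Threshold

The two lemmas combine into a distribution-free bound on the capacity of $\mathcal P_N$.

**Theorem 3.3.1.** *Let $d\le N\le n$, and put $\Delta=\mathbb E\sup_{\rho\in\mathcal P_N}|\widehat{\operatorname{err}}(\rho)-\operatorname{err}(\rho)|$. For every distribution, $\Delta\le C\sqrt{N\log n/n}$. If $d\le3$, then also*
$$\Delta\le C\sqrt{\frac Nn\log\frac{2kn}N}+Cn^{-1/3}.$$

*Proof.* Symmetrizing conditionally on the training sample gives
$$\Delta\le\frac2n\,\mathbb E\sup_{\rho\in\mathcal P_N}\Big|\sum_{j=1}^n\sigma_j\mathbf 1_{\{g_\rho(X'_j)\ne Y'_j\}}\Big|,$$
where the $\sigma_j$ are independent random signs. By Massart's lemma, the expected maximum of such sums over $L$ vectors in $\{0,1\}^n$ is at most $\sqrt{2n\log(2L)}$.

All predictions are determined by the signs of $\varphi_a(X_i-X'_j)\pm\varphi_b(X_{i'}-X'_j)$. These are at most $2N^2n^3$ linear forms in $dN$ coefficients, so (3.1) gives the first bound.

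For the second bound we may assume $d=3$, since a planar norm extends using one more functional. Fix samples for which Lemma 3.1.1 holds, and put $H=\sqrt{n/N}$. In each system, discard the indices $j$ with $|I_j|>Hk$. At most $Cn^{2/3}+Cn/H$ validation points are now omitted, and each contributes at most one to the sum.

Apply Lemma 3.2.1 to the at most $nHk$ remaining vectors $X_i-X'_j$ with $i\in I_j$. Once the partition is fixed, the differences
$$\rho(X_i-X'_j)-\rho(X_{i'}-X'_j),\qquad i,i'\in I_j,$$
are at most $nH^2k^2$ linear forms in $CN$ coefficients. For a norm served by this system, their signs determine all the remaining predictions. Counting systems, partitions and sign vectors, we obtain
$$\log L\le C\log n+CN\log(2kn/N).$$
Massart's lemma, together with the contribution of the omitted points and of the exceptional event, gives the second bound. ∎

Together with the example of Chapter 2, this gives the main result.

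**Theorem 3.3.2.** *Let $k_n\to\infty$, $k_n/n\to0$ and $N_n\ge d\geq 2$. With $n$ training points and $n$ validation points, validation over $\mathcal P_{N_n}$ is universally consistent on $\mathbb R^d$ if and only if*
$$\frac{N_n\log k_n}n\to0\quad(d=2,3),\qquad\qquad\frac{N_n\log n}n\to0\quad(d\ge4).$$

*Proof.* If the condition holds, then $N_n/n\to0$, and Theorem 3.3.1 gives $\Delta\to0$. Since $\|\cdot\|_\infty\in\mathcal P_{N_n}$,
$$\ell^*\le\mathbb E\operatorname{err}(\hat\rho)\le\mathbb E\operatorname{err}(\|\cdot\|_\infty)+2\Delta .$$
The right side tends to $\ell^*$, because $k$-NN with a fixed norm on $\mathbb R^d$ is universally consistent [H, Section 2.3].

If the condition fails, Theorem 2.3.2 applies with $m_n=n$. For $d\ge4$, this uses the fact that $N_n\ge\epsilon n/\log n$ implies $N_n\log N_n\ge\epsilon n/2$ for large $n$. By (a) and (b), along a subsequence and with probability tending to one, every minimizer has error at least $\ell^*+c'$. ∎

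# 4. Future Prospects

Several questions remain open.

- The excess error in Theorem 2.3.2 is a small constant. Can every minimizer be forced to have error near $1/2$ when the Bayes error is near zero?
- Our counterexample applies whether or not the selected norm is used with a fresh sample. Our positive result keeps the original training sample. The exact threshold for a fresh sample may be lower.
- The heavier part of our distribution is not absolutely continuous. We do not know whether validation over all norms is consistent for every distribution with a density.
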